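# Outage Common Randomness Capacity of Multiple-Antenna Slow Fading Channels at Every Disagreement Probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two terminals observe correlated memoryless sources on finite alphabets and generate common randomness (CR) by one-way communication over a multiple-input multiple-output (MIMO) slow fading Gaussian channel. Earlier work on the outage CR capacity requires the probability of disagreement to vanish outside a set of states of probability $\eta$. We determine the capacity for every $\eta<1$, every tolerated disagreement probability $\alpha<1$ and every state distribution, both for unrestricted and for nearly uniform CR. Neither terminal needs to know the state. The state may also govern the conditional law of the receiver's source given the sender's, provided that this law stays in a compact set of matrices with a common zero pattern. For a source that does not depend on the state and $N_T$ transmit antennas, the uniform CR capacity is constant for $\alpha<1/N_T^2$. For every $N_T\ge2$, there are fading distributions for which it jumps at $\alpha=1/N_T^2$, unless the receiver's source determines the sender's.

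## I. Introduction

Common randomness (CR) is a random variable on which distant terminals agree with high probability. It is used, for example, in identification and in coding for arbitrarily varying channels. Ahlswede and Csiszár [1] considered two terminals that observe the components of a memoryless source $(X,Y)$ and are joined by a one-way noiseless link of rate $r$. They found the CR capacity
$$F(r)=\max\{I(U;X):\ U-X-Y,\ \ I(U;X)-I(U;Y)\le r\}.\tag{1}$$

Ezzine, Wiese, Deppe and Boche [2] replaced the link by a MIMO slow fading channel with channel state information at the receiver (CSIR). They required the disagreement probability to vanish outside a set of states of probability at most $\eta$. Their main theorem [2, Theorem 2] gives the capacity as $F(r_\eta)$, where $r_\eta$ is the outage rate in (8) below. Their later paper [3] states $F(r_\eta)$ as an upper bound, together with a lower bound that matches it for all but countably many $\eta$. These bounds are the result listed for this model in the recent overview [4].

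Several neighbouring problems have been treated. Strong converses for uniform CR over noiseless links are proved in [5], [6]. Bounds on the uniform CR capacity of a general channel at non-vanishing error are given in [7]. There the error is a single average, so for a fading channel it does not distinguish outage from disagreement outside outage. The CR capacity of finite compound sources is found in [8] for vanishing error and a noiseless link of positive rate. For message transmission over slow fading channels, it is known that CSIR does not affect the outage capacity under regularity conditions; see [9].

Our first contribution is an exact formula for the outage CR capacity when a disagreement probability $\alpha\in[0,1)$ is tolerated outside outage. It holds for every $\eta\in[0,1)$, with or without CSIR, and it has a counterpart for nearly uniform CR. The state may also select the channel from $X$ to $Y$ out of a compact set with a common zero pattern. Theorem 2 of [2] is the special case of $\alpha=0$, CSIR and a fixed source. In general the capacity is not obtained by inserting the outage rate into (1). The sender has to choose the auxiliary variable and the input covariance jointly and at random.

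Our second contribution concerns a fixed source, as in [2]. We show that $F(r_\eta)$ remains the uniform CR capacity for all $\alpha<1/N_T^2$, and that this threshold is best possible for every $N_T\ge2$. We also find the largest possible gain from a positive $\alpha$ when uniformity is not required.

The proofs use several known ideas. The failure of the strong converse for compound channels under average error, and the use of mixtures of codes to describe it, go back to Ahlswede and Wolfowitz [10]. Joint decoding without binning is due to Tuncel [11] and was applied to fading side information in [12]. The approximation of a family of channels by a net follows [13], [14]. Posterior distributions and martingales also underlie the recent Wyner–Ziv converse in [15]. Here they produce one random auxiliary variable that serves all states at once. The last step of our converse is of Verdú–Han type [16], and we use Helly's theorem as in the proof of Rado's centerpoint theorem; see [17].

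*Paper Outline:* Section II contains the model, the two main theorems and an auxiliary theorem. Sections III and IV deduce the main theorems from the auxiliary one, which is proved in Section V. Section VI gives two applications, and Section VII concludes.

*Notation:* Logarithms are natural. A Markov chain is written $U-X-Y$. For matrices, $\|\cdot\|$ is the operator norm, $\mathbf I$ is the identity and $\succeq$ is the positive semi-definite order. The set $\mathcal Q_P$ consists of the $N_T\times N_T$ matrices $Q\succeq0$ with $\operatorname{tr}Q\le P$. The point mass at $a$ is $\delta_a$. Spaces of probability measures carry the weak topology.

## II. System Model, Definitions and Results

### A. System Model for CR Generation

Let $\mathcal X,\mathcal Y$ be finite, with $|\mathcal X|\ge2$, and let $P_X$ have full support. Let $\mathcal V$ be a compact set of stochastic matrices from $\mathcal X$ to $\mathcal Y$ whose zero entries are in the same positions. We delete output letters that never occur. The *state* $S=(G,V)$ has an arbitrary distribution on
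$$\mathcal S=\mathbb C^{N_R\times N_T}\times\mathcal V.$$
We speak of a *fixed source* if $\mathcal V$ is a singleton. Every source considered in [2] is of this kind.

Terminal $A$ observes $X^n$, which is i.i.d. with law $P_X$ and independent of $S$. Given $S=s=(g,v)$, Terminal $B$ observes the output $Y^n$ of the memoryless channel $v$ with input $X^n$. It also observes
$$Z_i=gT_i+\xi_i,\qquad i=1,\dots,n.$$
The noise vectors $\xi_i\sim\mathcal N_{\mathbb C}(0,\sigma^2\mathbf I)$ are i.i.d. and independent of $(S,X^n,Y^n)$. We write $W_g$ for the transition density of this channel, at any block-length.

A protocol of block-length $n$ consists of a finite set $\mathcal K$ and three maps:

1. $K=\Phi(X^n)\in\mathcal K$, computed by $A$;
2. $T^n=\Lambda(X^n)\in\mathbb C^{N_T\times n}$, with $\sum_i\|T_i\|^2\le nP$, where $P>0$;
3. $L=\Psi(Y^n,Z^n)\in\mathcal K$, computed by $B$.

In a protocol *with CSIR*, the measurable map $\Psi$ may also depend on $S$. The disagreement probability in state $s$ is $e(s)=\mathbb P[K\ne L\mid S=s]$.

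### B. Definitions and Main Results

**Definition 1.** Let $\eta,\alpha\in[0,1)$. A number $R$ is an *achievable $(\eta,\alpha)$-outage CR rate* if, for every $\delta>0$ and all large $n$, some protocol satisfies
$$\mathbb P[e(S)\le\alpha+\delta]\ge1-\eta,\qquad \tfrac1nH(K)>R-\delta.\tag{2}$$
It is an achievable *uniform* rate if one can also ensure $\frac1n\log|\mathcal K|\le\frac1nH(K)+\delta$. The suprema of these rates are denoted by $C_{\eta,\alpha}$ and $C^u_{\eta,\alpha}$.

**Remark 1.** For $\alpha=0$, condition (2) is the definition in [2]. The exponential bound on $|\mathcal K|$ imposed there is no restriction, since $K$ takes at most $|\mathcal X|^n$ values.

It is convenient to describe an auxiliary variable $U$ by the law $\nu$ of the posterior $P_{X|U}(\cdot|U)$. Let $\overline{\mathcal N}$ be the compact set of probability measures on the simplex of distributions on $\mathcal X$. Let $\mathcal N$ be the closed subset of those with mean $P_X$. Write $h_v(\pi)$ for the conditional entropy of the input given the output when the channel $v$ has input law $\pi$. For $\nu\in\overline{\mathcal N}$ put
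$$I(\nu)=H(X)-\int H(\pi)\,d\nu(\pi),\qquad D_v(\nu)=h_v(P_X)-\int h_v(\pi)\,d\nu(\pi).$$
These functions are continuous in $(v,\nu)$. Each $\nu\in\mathcal N$ comes from some $U$ with $U-X-Y$, and then
$$I(\nu)=I(U;X),\qquad D_v(\nu)=I(U;X|Y)=I(U;X)-I(U;Y).$$

Finally, let $f(g,Q)=\log\det(\mathbf I+\sigma^{-2}gQg^H)$. This function is increasing and concave in $Q$.

**Definition 2.** An *action* is a pair $(\nu,Q)\in\mathcal A=\mathcal N\times\mathcal Q_P$. It *fails* in the state $(g,v)$ if $D_v(\nu)>f(g,Q)$. A *strategy* is a probability measure $\mu$ on $\mathcal A$. We set
$$p_\mu(s)=\mu\{(\nu,Q):D_v(\nu)>f(g,Q)\},\tag{3}$$
and we write $\bar I(\mu)$ and $I^*(\mu)$ for the mean and the essential supremum of $I(\nu)$ under $\mu$. The set $\mathcal M(\eta,\alpha)$ consists of the strategies with
$$\mathbb P[p_\mu(S)\le\alpha]\ge1-\eta.\tag{4}$$

**Theorem 1.** *For the model of Section II-A and all $\eta,\alpha\in[0,1)$, with or without CSIR,*
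$$C_{\eta,\alpha}=\max\{\bar I(\mu):\mu\in\mathcal M(\eta,\alpha)\},\tag{5}$$
$$C^u_{\eta,\alpha}=\max\{\bar I(\mu):\mu\in\mathcal M(\eta,\alpha),\ I(\nu)\text{ is }\mu\text{-a.s. constant}\}.\tag{6}$$

**Corollary 1.** *In the same model, a single action is optimal for $\alpha=0$:*
$$C_{\eta,0}=C^u_{\eta,0}=\max\big\{I(\nu):(\nu,Q)\in\mathcal A,\ \mathbb P[D_V(\nu)>f(G,Q)]\le\eta\big\}.\tag{7}$$

The second theorem compares these capacities with the formula of [2]. Let
$$r_\eta=\sup\Big\{r:\inf_{Q\in\mathcal Q_P}\mathbb P[f(G,Q)<r]\le\eta\Big\}.\tag{8}$$

**Theorem 2.** *Consider a fixed source, let $\eta\in[0,1)$, and write $F=F(r_\eta)$.*

*(a) For every distribution of $G$ and every $\alpha\in[0,1)$,*
$$F+\alpha\,(H(X)-F)\ \le\ C_{\eta,\alpha}\ \le\ F+\min\{1,N_T^2\alpha\}\,(H(X)-F).\tag{9}$$
*In particular, $C_{\eta,\alpha}=(1-\alpha)F+\alpha H(X)$ if $N_T=1$.*

*(b) For every distribution of $G$ and every $\alpha<1/N_T^2$, we have $C^u_{\eta,\alpha}=F$.*

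*(c) Let $N_T\ge2$, $N_R\ge1$ and $H(X|Y)>0$. There is a distribution of $G$ for which the upper bound in (9) is an equality for all $\alpha$, and for which $C^u_{\eta,\alpha}=H(X)>F$ for all $\alpha\ge1/N_T^2$.*

### C. Auxiliary Result

Both theorems follow from a description of the attainable functions $e(\cdot)$. It does not involve the distribution of the state.

**Theorem 3.** *For the model of Section II-A, the following hold.*

*(a) Let $\mu$ be a strategy and let $\delta>0$. For all large $n$ there is a protocol without CSIR such that*
$$e(s)\le p_\mu(s)+\delta\ \text{ for all }s\in\mathcal S,\qquad \tfrac1nH(K)\ge\bar I(\mu)-\delta,\qquad\tfrac1n\log|\mathcal K|\le I^*(\mu)+\delta.$$

*(b) For every sequence of protocols with CSIR and $n\to\infty$, there are a strategy $\mu$ and a subsequence along which*
$$\liminf e(s)\ge p_\mu(s)\ \text{ for all }s\in\mathcal S,\qquad\tfrac1nH(K)\to\bar I(\mu),\qquad\liminf\tfrac1n\log|\mathcal K|\ge I^*(\mu).$$

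## III. Proof of Theorem 1

### A. Direct Proof

Let $\mu\in\mathcal M(\eta,\alpha)$. The protocols of Theorem 3(a) satisfy $e(s)\le\alpha+\delta$ whenever $p_\mu(s)\le\alpha$. By (4), the rate $\bar I(\mu)$ is achievable without CSIR. If $I(\nu)$ is $\mu$-a.s. constant, then $I^*(\mu)=\bar I(\mu)$, so this is a uniform rate.

**Remark 2.** For $\alpha>0$, replacing $\alpha+\delta$ by $\alpha$ in (2) does not change $C_{\eta,\alpha}$. It suffices to mix $\mu$ with a small mass on the action $(\delta_{P_X},0)$, which never fails.

### B. Converse Proof

Let $R$ be achievable with CSIR. For $k=1,2,\dots$ choose protocols of increasing block-lengths that satisfy (2) with $\delta=1/k$. Let $e_k$ be their disagreement probabilities. Pass to the subsequence and the strategy $\mu$ of Theorem 3(b). Then $\bar I(\mu)\ge R$.

If $p_\mu(s)>\alpha$, then $e_k(s)>\alpha+1/k$ for all large $k$. Fatou's lemma gives
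$$\mathbb P[p_\mu(S)>\alpha]\le\liminf_k\mathbb P[e_k(S)>\alpha+1/k]\le\eta.$$
Hence $\mu\in\mathcal M(\eta,\alpha)$. For a uniform rate we also obtain $I^*(\mu)\le\bar I(\mu)$, so $I(\nu)$ is $\mu$-a.s. constant.

The capacities are themselves achievable rates, so the maxima in (5) and (6) are attained. ∎

*Proof of Corollary 1.* Point masses in (6) show that $C^u_{\eta,0}$ is at least the right side of (7). Conversely, let $\mu\in\mathcal M(\eta,0)$. The actions that fail in $s$ form an open set. If $p_\mu(s)=0$, this set is disjoint from the support of $\mu$. Thus every action in the support satisfies the constraint in (7), and one of them has $I(\nu)\ge\bar I(\mu)$. ∎

## IV. Proof of Theorem 2

We omit $v$ from the notation. By (1), $F(r)=\max\{I(\nu):\nu\in\mathcal N,\ D(\nu)\le r\}$. The usual support lemma [18, Appendix C] shows that it is immaterial whether $U$ is required to be finite.

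### A. Direct Proof

By Fatou's lemma, $\mathbb P[f(G,Q)<r]$ is lower semicontinuous in $(Q,r)$. Moreover $r_\eta<\infty$, since $f(G,Q)\le f(G,P\mathbf I)$ and $\eta<1$. By compactness there is a $Q^*\in\mathcal Q_P$ with
$$\mathbb P[f(G,Q^*)\ge r_\eta]\ge1-\eta.$$

Let $\nu^*$ attain $F(r_\eta)$, and let $\nu_X$ correspond to $U=X$. The strategy
$$(1-\alpha)\,\delta_{(\nu^*,Q^*)}+\alpha\,\delta_{(\nu_X,Q^*)}$$
lies in $\mathcal M(\eta,\alpha)$. This gives the lower bound in (9). The strategy $\delta_{(\nu^*,Q^*)}$ gives $C^u_{\eta,\alpha}\ge F$.

### B. Converse Proof

Helly's theorem [17] states that a family of compact convex subsets of a $d$-dimensional real affine space has a common point if every $d+1$ or fewer of its members do.

**Lemma 1.** *Every $\mu\in\mathcal M(\eta,\alpha)$ satisfies $\mu\{D(\nu)>r_\eta\}\le N_T^2\alpha$.*

*Proof.* Otherwise $\mu\{D(\nu)\ge r\}>N_T^2\alpha$ for some $r>r_\eta$. Let $\mathcal G=\{g:p_\mu(g)\le\alpha\}$. For $g\in\mathcal G$ put
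$$\mathcal C_g=\{Q\succeq0:\operatorname{tr}Q=P,\ f(g,Q)\ge r\}.$$
These are compact convex subsets of a real affine space of dimension $N_T^2-1$.

Take at most $N_T^2$ elements of $\mathcal G$. The actions that fail in at least one of them have mass at most $N_T^2\alpha$. Hence some action $(\nu,Q)$ with $D(\nu)\ge r$ fails in none of them. Adding a multiple of $\mathbf I$ to $Q$ to make its trace $P$ gives a common point of the corresponding sets $\mathcal C_g$.

By Helly's theorem, one $Q$ lies in $\mathcal C_g$ for all $g\in\mathcal G$. Then
$$\mathbb P[f(G,Q)\ge r]\ge\mathbb P[G\in\mathcal G]\ge1-\eta,$$
which contradicts $r>r_\eta$. ∎

We have $I(\nu)\le F$ when $D(\nu)\le r_\eta$, and $I(\nu)\le H(X)$ always. Lemma 1 and (5) therefore give the upper bound in (9).

If $\alpha<1/N_T^2$, then $I(\nu)\le F$ with positive $\mu$-probability. If $I(\nu)$ is a.s. constant, its value is thus at most $F$. By (6), this proves (b).

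### C. Sharpness of the Bounds

Put $d=N_T^2$. Choose rank-one matrices $w_iw_i^H$, $1\le i\le d$, that form a basis of the real space of Hermitian matrices. Their sum $\Sigma$ is positive definite. Write $\Sigma^{-1/2}w_i=\sqrt{c_i}\,u_i$ with unit vectors $u_i$ and $c_i>0$. The matrices $u_iu_i^H$ again form a basis, and
$$\sum_ic_iu_iu_i^H=\mathbf I,\qquad\sum_ic_i=N_T.\tag{10}$$

For each $j$ there is therefore a Hermitian matrix $B_j$ with
$$u_i^HB_ju_i=1\quad(i\ne j),\qquad u_j^HB_ju_j=1-N_T/c_j.$$
By (10), $\operatorname{tr}B_j=0$. Fix $t>0$ so small that all matrices $Q_j=(P/N_T)\mathbf I+tB_j$ lie in $\mathcal Q_P$. Choose $\gamma>0$ with
$$\log\big(1+\gamma^2(P/N_T+t)/\sigma^2\big)=H(X|Y).$$
Let $g_i$ have first row $\gamma u_i^H$ and all other rows zero. Let $G=0$ with probability $\eta$, and let $G=g_i$ with probability $(1-\eta)/d$ for each $i$.

At any positive rate, the atom at $0$ uses up the outage budget. Hence $r_\eta=\max_Q\min_if(g_i,Q)$. By (10), $\min_iu_i^HQu_i\le P/N_T$ on $\mathcal Q_P$, with equality at $Q^*=(P/N_T)\mathbf I$. Thus
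$$r_\eta=\log\big(1+\gamma^2P/(N_T\sigma^2)\big)<H(X|Y).$$
The equality $I(\nu)=H(X)$ forces $\nu=\nu_X$, and $D(\nu_X)=H(X|Y)$. It follows that $F<H(X)$.

Give mass $\min\{\alpha,1/d\}$ to each action $(\nu_X,Q_j)$, and give the remaining mass to $(\nu^*,Q^*)$. Since $f(g_i,Q_j)=H(X|Y)$ for $i\ne j$, only $(\nu_X,Q_i)$ can fail in $g_i$. This strategy therefore belongs to $\mathcal M(\eta,\alpha)$, and it attains the upper bound in (9). For $\alpha\ge1/d$ it has $I(\nu)=H(X)$ almost surely. This proves (c). ∎

## V. Proof of Theorem 3

Put $\Theta_Q=\sigma^2\mathbf I+gQg^H$. We write $q_{g,Q}$ for the density of $\mathcal N_{\mathbb C}(0,\Theta_Q)$ and for its products.

### A. Direct Proof

Join $x$ and $y$ by an edge if $v(y|x)>0$. This bipartite graph is the same for all $v\in\mathcal V$. Let $J$ be the connected component that contains $X$ and $Y$. This is the Gács–Körner common part. Each terminal can compute it without knowing the state.

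The first lemma replaces $\mathcal A$ by finitely many actions with a uniform safety margin.

**Lemma 2.** *Let $0<\epsilon<1$ and $\epsilon'=\epsilon(H(X)+1)$. There are $\beta>0$, a Borel partition $\mathcal A_0,\dots,\mathcal A_N$ of $\mathcal A$, and actions $(\nu_j,Q_j)$, $1\le j\le N$, with the following properties.*

1. *Each $\nu_j$ has finite support, $Q_j$ is positive definite, and $\operatorname{tr}Q_j<P$.*
2. *On $\mathcal A_0$ we have $I(\nu)\le H(J)+\epsilon$.*
3. *If $j\ge1$ and $(\nu,Q)\in\mathcal A_j$, then $|I(\nu_j)-I(\nu)|\le\epsilon'$. Moreover, every state in which $(\nu,Q)$ does not fail satisfies*
$$f(g,Q_j)\ge D_v(\nu_j)+\beta.\tag{11}$$

*Proof.* Suppose that $D_v(\nu)=0$. Then both $U-X-Y$ and $U-Y-X$ hold, so $P_{U|X=x}=P_{U|Y=y}$ for every edge $(x,y)$. Hence $P_{U|X}$ depends on $X$ only through $J$, and $I(\nu)\le H(J)$.

By compactness of $\mathcal V\times\mathcal N$, there is thus a $b\in(0,1]$ such that $\min_vD_v(\nu)\le b$ implies $I(\nu)\le H(J)+\epsilon$. Let $\mathcal A_0=\{(\nu,Q):\min_vD_v(\nu)\le b\}$ and $\beta=\epsilon b/4$.

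For $(\nu,Q)\notin\mathcal A_0$, put
$$\nu^\circ=(1-\epsilon)\nu+\epsilon\delta_{P_X},\qquad Q^\circ=\Big(1-\frac\epsilon2\Big)Q+\frac{\epsilon P}{4N_T}\mathbf I.$$
Passing from $\nu$ to $\nu^\circ$ multiplies $I$ and every $D_v$ by $1-\epsilon$.

Finitely supported measures are dense in $\mathcal N$, as one sees by replacing small cells of the simplex by their conditional means. By compactness and uniform continuity, there is a finite list of actions $(\nu_j,Q_j)$, with finitely supported $\nu_j$, such that each $(\nu^\circ,Q^\circ)$ has an index $j$ with
$$|I(\nu_j)-I(\nu^\circ)|\le\beta,\qquad\max_v|D_v(\nu_j)-D_v(\nu^\circ)|\le\beta,\qquad\|Q_j-Q^\circ\|\le\frac{\epsilon P}{8N_T}.$$
Assign $(\nu,Q)$ to the first such $j$, and delete unused indices. Then $|I(\nu_j)-I(\nu)|\le\epsilon'$, $\operatorname{tr}Q_j\le(1-\epsilon/8)P$, and
$$Q_j\succeq(1-\epsilon/2)Q+\frac{\epsilon P}{8N_T}\mathbf I.$$

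Suppose that $(\nu,Q)$ does not fail in $(g,v)$. Monotonicity and concavity of $f$, together with $D_v(\nu)>b$, give
$$f(g,Q_j)\ge(1-\tfrac\epsilon2)f(g,Q)\ge(1-\tfrac\epsilon2)D_v(\nu)\ge D_v(\nu^\circ)+\tfrac{\epsilon b}2\ge D_v(\nu_j)+\beta.\qquad∎$$

**Lemma 3.** *Let $\nu\in\mathcal N$ have finite support, and let $\tau>0$. For large $m$ there is a map $\varphi$ on $\mathcal X^m$ with the following properties.*

*(i) It takes at most $\exp(m(I(\nu)+\tau))$ values, and $H(\varphi(X^m))\ge m(I(\nu)-\tau)$.*

*(ii) Let $P_v(k|y^m)$ be the conditional law of $\varphi(X^m)$ given $Y^m=y^m$ under $v$. Then, as $m\to\infty$,*
$$\sup_{v\in\mathcal V}\mathbb P_v\big[-\log P_v(\varphi(X^m)|Y^m)>m(D_v(\nu)+\tau)\big]\to0.$$

*Proof.* Let $U$ correspond to $\nu$. Call $(u^m,x^m)$ typical if its joint type lies entrywise between $(1-\zeta)P_{UX}$ and $(1+\zeta)P_{UX}$, where $\zeta>0$ is small. By the covering lemma [18, Lemma 3.3], there is a set $\mathcal C$ of at most $\exp(m(I(\nu)+\tau/4))$ words such that, with probability tending to one, $X^m$ forms a typical pair with some word of $\mathcal C$. Let $\varphi$ select such a word, and let $\varphi=*$ if there is none.

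For small $\zeta$, typical pairs satisfy
$$P_X^m(x^m)\le\exp(-m(I(\nu)-\tau/2))\,P^m_{X|U}(x^m|u^m).$$
Every value of $\varphi$ other than $*$ thus has probability at most $\exp(-m(I(\nu)-\tau/2))$. This proves (i).

For (ii), write $U^m=\varphi(X^m)$. The function $P^m_{Y|U}(y^m|u^m)/|\mathcal C|$ sums to one over $\mathcal C\times\mathcal Y^m$. So, outside an event of probability at most $\mathbb P[\varphi=*]+\exp(-m\tau/4)$, the joint probability of $(U^m,Y^m)$ is at least $\exp(-m\tau/4)$ times this function. In that case
$$-\log P_v(U^m|Y^m)\le m\big(I(\nu)+\tfrac\tau2\big)-\sum_{i=1}^m\log\frac{P_{Y|U}(Y_i|U_i)}{P_Y(Y_i)}.$$

Given $X^m$, the summands are independent. They are bounded uniformly in $v$, because the nonzero entries of matrices in $\mathcal V$ are bounded away from zero. By typicality, the conditional mean of the sum is $m(I(U;Y)+O(\zeta))$, uniformly in $v$. For small $\zeta$, Chebyshev's inequality shows that the sum exceeds $m(I(U;Y)-\tau/2)$ with probability $1-O(1/m)$. ∎

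The next estimate is contained in [2, Section V]. We include a short proof.

**Lemma 4.** *Let $T\sim\mathcal N_{\mathbb C}(0,Q)$, $Z=gT+\xi$ and $0<\rho<1$. Then*
$$\mathbb E\big[(W_g(Z|T)/q_{g,Q}(Z))^{-\rho}\big]\le\exp(-\rho f(g,Q))\,(1-\rho^2)^{-N_R}.$$

*Proof.* The logarithm of the ratio is $f(g,Q)+Z^H\Theta_Q^{-1}Z-\|\xi\|^2/\sigma^2$. In an eigenbasis of $\Theta_Q$, the random part is a sum of $N_R$ independent terms $|Z'|^2-|\xi'|^2$. Here $Z',\xi'$ are standard complex Gaussians with some correlation $c\in(0,1]$. Such a term is distributed as $\sqrt{1-c^2}$ times the difference of two independent unit exponentials. Its moment generating function at $-\rho$ is $(1-\rho^2(1-c^2))^{-1}\le(1-\rho^2)^{-1}$. ∎

We now prove Theorem 3(a). Fix $\mu$ and a small $\epsilon$, and apply Lemma 2. Discard the indices $j\ge1$ with $\mu(\mathcal A_j)=0$. Put $\tau=\min\{\epsilon,\beta/8\}$ and $m=n-\lceil\sqrt n\rceil$.

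**Step 1: the common randomness.** Choose a *mode* $M\in\{0,\dots,N\}$ as a function of $X_{m+1},\dots,X_n$, in such a way that $\mathbb P[M=j]\to\mu(\mathcal A_j)$. This is possible because the largest atom of $P_X^{n-m}$ tends to zero. The mode is independent of $(X^m,Y^m)$.

For $j\ge1$, put $I_j=I(\nu_j)$ and let $\varphi_j:\mathcal X^m\to\mathcal K_j$ be the map of Lemma 3 for $\nu_j$. Write $P_{j,v}(k|y^m)$ for its posterior and $\mathcal E_{j,v}$ for the event in Lemma 3(ii).

For mode $0$, put $I_0=\min\{H(J),I^*(\mu)\}$. Some randomly erased version of $J$ has mutual information $I_0$ with $J$. Lemma 3(i), applied to the source $J$, gives a map $\varphi_0$ of $J^m$ for this rate. If $I_0=0$, a constant map will do.

Let $K=(M,\varphi_M(X^m))$. Lemma 2 gives $\sum_j\mu(\mathcal A_j)I_j\ge\bar I(\mu)-\epsilon'$ and $\max_jI_j\le I^*(\mu)+\epsilon'$. Since $H(K)\ge H(K|M)$, we obtain
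$$\tfrac1nH(K)\ge\bar I(\mu)-\epsilon'-\tau-o(1),\qquad\tfrac1n\log|\mathcal K|\le I^*(\mu)+\epsilon'+\tau+o(1).\tag{12}$$

**Step 2: encoding and decoding.** Only the first $m$ channel uses are employed. For each $j\ge1$ and $k\in\mathcal K_j$, draw an independent codeword $t(j,k)$ with $m$ i.i.d. $\mathcal N_{\mathbb C}(0,Q_j)$ columns. Terminal $A$ sends $t(K)$ if $M\ge1$ and this codeword has energy at most $mP$. Otherwise it sends zero.

Let $\mathcal G_n$ be the set of gain matrices with entries in $n^{-1}(\mathbb Z+\mathrm i\mathbb Z)$. Let $\mathcal V_n\subset\mathcal V$ be an entrywise $n^{-2}$-net of polynomial size. On the countable set $\mathcal S_n=\mathcal G_n\times\mathcal V_n$ define the probability weights
$$w(s)=c_n(1+\|g\|^2)^{-\kappa},\qquad\kappa=N_RN_T+1.$$
Since $2\kappa$ exceeds the real dimension of the space of gains, comparison with an integral gives
$$1/c_n=\sum_{s\in\mathcal S_n}(1+\|g\|^2)^{-\kappa}\le n^{O(1)}.\tag{13}$$

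For $j\ge1$ and $k\in\mathcal K_j$, Terminal $B$ computes the score
$$\Gamma(j,k)=\sum_{s\in\mathcal S_n}w(s)\,P_{j,v}(k|Y^m)\,\frac{W_g(Z^m|t(j,k))}{q_{g,Q_j}(Z^m)}.$$
If some score is at least $\theta=\exp(m\beta/8)$, it outputs a pair with the largest score. Otherwise it outputs $(0,\varphi_0)$, which it can compute from $J^m$. This decoder does not use the actual state.

For a fixed observation $(y^m,z^m)$, each likelihood ratio has mean one over its codeword. Hence
$$\sum_{j,k}\mathbb E\,\Gamma(j,k)=N.\tag{14}$$

**Step 3: errors on the net.** In mode $0$ the channel output is pure noise. The conditional error probability $e_0(v)$ therefore does not depend on $g$. By (14) and Markov's inequality, its mean over the codebook is at most $N/\theta$.

For $j\ge1$, call $s\in\mathcal S_n$ *$j$-good* if $f(g,Q_j)\ge D_v(\nu_j)+\beta/2$. Suppose for the moment that $t(K)$ is sent regardless of its energy. Let $e_j(s)$ be the probability, given $M=j$ and $S=s$, that $K\ne L$ and $\mathcal E_{j,v}$ does not occur.

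Condition on $X^m,Y^m,t(K),Z^m$. The other codewords keep their original law. An error requires that $\Gamma(K)<\theta$ or that another score is at least $\Gamma(K)$. By (14), its conditional probability is at most
$$\min\Big\{1,\frac{\theta+N}{\Gamma(K)}\Big\}\le\Big(\frac{(N+1)\theta}{\Gamma(K)}\Big)^\rho,\qquad0<\rho<1.$$
Outside $\mathcal E_{j,v}$, the term of the true state in the score gives
$$\Gamma(K)\ge w(s)\exp\big(-m(D_v(\nu_j)+\beta/8)\big)\frac{W_g(Z^m|t(K))}{q_{g,Q_j}(Z^m)}.$$
Fix $\rho$ so small that $-N_R\log(1-\rho^2)\le\rho\beta/8$. Lemma 4 then yields
$$\mathbb E\,e_j(s)\le\frac{N+1}{w(s)}\exp(-m\rho\Delta),\qquad\Delta=f(g,Q_j)-D_v(\nu_j)-\frac{3\beta}8.\tag{15}$$

For $j$-good states, $\Delta\ge\beta/8$. Since $Q_j$ is positive definite and $D_v\le\log|\mathcal X|$, we also have $\Delta\ge\log(1+\|g\|^2)-c$ for a constant $c$. These two bounds imply
$$\Delta\ge\gamma\big(1+\log(1+\|g\|^2)\big)$$
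for a constant $\gamma>0$. Once $m\rho\gamma\ge2\kappa$, it follows from (13) and (15) that
$$\sum_{s\ j\text{-good}}\mathbb E\,e_j(s)\le n^{O(1)}\exp(-m\rho\gamma)\to0.$$

Let $\chi_j$ be the probability, given $M=j$, that $t(K)$ has energy above $mP$. It does not depend on the state. Since $\operatorname{tr}Q_j<P$, the law of large numbers gives $\mathbb E\chi_j\to0$. We can therefore fix codebooks with
$$\sum_{v\in\mathcal V_n}e_0(v)+\sum_{j\ge1}\Big(\chi_j+\sum_{s\ j\text{-good}}e_j(s)\Big)\to0.$$

For the actual protocol, the error probability in mode $j\ge1$ at a $j$-good state is at most $e_j(s)+\chi_j+\mathbb P_v[\mathcal E_{j,v}]$. This tends to zero uniformly.

**Step 4: all states.** Given $s=(g,v)\in\mathcal S$, choose $s'=(g',v')\in\mathcal S_n$ with $\|g-g'\|=O(1/n)$ and with $v'$ entrywise within $n^{-2}$ of $v$. Given $X^n$, the divergence between the two laws of $Z^m$ is at most $mP\|g-g'\|^2/\sigma^2$. By Pinsker's inequality, the total variation distance between the two laws of $(Y^m,Z^m)$ is at most
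$$m|\mathcal Y|n^{-2}+\sqrt{mP/2}\;\|g-g'\|/\sigma=O(n^{-1/2}).$$

The function $f(g,Q_j)$ is the sum of $\log(1+x^2)$ over the singular values $x$ of $gQ_j^{1/2}/\sigma$. It is thus globally Lipschitz in $g$. Also, $D_v(\nu_j)$ is uniformly continuous in $v$. So for all $n$ beyond a bound independent of $s$, if $s$ satisfies (11), then $s'$ is $j$-good.

Consequently, the conditional error probability is $o(1)$, uniformly in $s$, in mode $0$ and in every mode that satisfies (11). If (11) is violated, then by Lemma 2 every action in $\mathcal A_j$ fails in $s$. Hence
$$e(s)\le\sum_{j\ge1:\ (11)\text{ is violated}}\mu(\mathcal A_j)+o(1)\le p_\mu(s)+o(1),$$
uniformly in $s$. Together with (12), this proves Theorem 3(a) for small enough $\epsilon$. ∎

### B. Converse Proof

For a protocol of block-length $n$, define
$$\pi_i=\mathbb P[X_i=\cdot\mid K,X^{i-1}],\qquad\hat\nu=\frac1n\sum_{i=1}^n\delta_{\pi_i},\qquad\hat Q=\frac1n\sum_{i=1}^nT_iT_i^H.$$
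The pair $(\hat\nu,\hat Q)$ is a function of $X^n$. Its law $\mu_n$ therefore does not depend on the state. Since $\overline{\mathcal N}\times\mathcal Q_P$ is compact, we may pass to a subsequence with $\mu_n\to\mu$.

The mean of $\hat\nu$ differs from $P_X$ by
$$\frac1n\sum_i(\pi_i-\delta_{X_i})+\frac1n\sum_i(\delta_{X_i}-P_X).$$
Each term is an average of bounded martingale differences and tends to zero in $L^2$. Hence $\mu$ is concentrated on $\mathcal A$ and is a strategy. Moreover,
$$H(K)=nH(X)-H(X^n|K)=n\,\mathbb E\,I(\hat\nu),$$
so $\frac1nH(K)\to\bar I(\mu)$.

The other two assertions need bounds that hold with high probability.

**Lemma 5.** *For every stochastic matrix $v$, whether or not it lies in $\mathcal V$, and every $\epsilon>0$,*
$$\mathbb P_v\big[-\log P_v(K|Y^n)<n(D_v(\hat\nu)-3\epsilon)\big]\le\frac{2|\mathcal X|}{n\epsilon^2}+\exp(-n\epsilon).$$

*Proof.* Since $K$ is a function of $X^n$,
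$$-\log P_v(K|Y^n)=-\log P_v(X^n|Y^n)+\log P_v(X^n|K,Y^n).\tag{16}$$
Put
$$\tilde\pi_i(x|y)=\frac{\pi_i(x)v(y|x)}{\sum_{x'}\pi_i(x')v(y|x')},$$
and use an arbitrary distribution where this is undefined. For fixed $(k,y^n)$, the product $\prod_i\tilde\pi_i(x_i|y_i)$ is a probability distribution in $x^n$, because $\pi_i$ depends only on $(k,x^{i-1})$. Hence, except with probability at most $\exp(-n\epsilon)$,
$$\log P_v(X^n|K,Y^n)\ge\sum_i\log\tilde\pi_i(X_i|Y_i)-n\epsilon.\tag{17}$$

Given $(K,X^{i-1},Y^{i-1})$, the pair $(X_i,Y_i)$ has law $\pi_i(x)v(y|x)$. Thus the variables $\log\tilde\pi_i(X_i|Y_i)+h_v(\pi_i)$ are martingale differences. Their variances are at most $|\mathcal X|$, since $p\log^2p\le1$ on $[0,1]$. Likewise, the variables $-\log P_v(X_i|Y_i)$ are i.i.d., with mean $h_v(P_X)$ and variance at most $|\mathcal X|$.

By Chebyshev's inequality, each of the bounds
$$\sum_i\log\tilde\pi_i(X_i|Y_i)\ge-\sum_ih_v(\pi_i)-n\epsilon,\qquad-\log P_v(X^n|Y^n)\ge nh_v(P_X)-n\epsilon$$
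fails with probability at most $|\mathcal X|/(n\epsilon^2)$. Substituting them and (17) into (16) proves the lemma. ∎

**Lemma 6.** *Fix $g$ and $\epsilon>0$. There are probability densities $\bar q$ on $\mathbb C^{N_R\times n}$ such that, when the gain is $g$,*
$$\mathbb P\Big[\log\frac{W_g(Z^n|T^n)}{\bar q(Z^n)}>n\big(f(g,\hat Q)+3\epsilon\big)\Big]\to0.$$

*Proof.* Condition on $T^n=t^n$. For $Q\in\mathcal Q_P$,
$$\log\frac{W_g(Z^n|t^n)}{q_{g,Q}(Z^n)}=nf(g,Q)+\sum_i\big(Z_i^H\Theta_Q^{-1}Z_i-\|\xi_i\|^2/\sigma^2\big).$$
Its mean is $n\psi(Q,\hat Q)$, where
$$\psi(Q,Q')=f(g,Q)+\operatorname{tr}(\Theta_Q^{-1}\Theta_{Q'})-N_R.$$
The summands are independent and quadratic in $\xi_i$, and $\|\Theta_Q^{-1}\|\le\sigma^{-2}$. The $i$th summand therefore has variance $O(1+\|t_i\|^2)$. By the power constraint, the total variance is $O(n)$, uniformly in $Q$ and $t^n$.

The function $\psi$ is uniformly continuous, and $\psi(Q,Q)=f(g,Q)$. So there is a finite set $\mathcal Q'\subset\mathcal Q_P$, independent of $n$, such that every $\hat Q$ has a $Q\in\mathcal Q'$ with $\psi(Q,\hat Q)\le f(g,\hat Q)+\epsilon$. Let $\bar q$ be the average of $q_{g,Q}$ over $\mathcal Q'$. The claim follows from $\bar q\ge q_{g,Q}/|\mathcal Q'|$ and Chebyshev's inequality. ∎

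Fix $s=(g,v)$ and $\epsilon>0$, and let $\Psi_s$ be the decoder used in state $s$. Consider the event
$$\mathcal B=\big\{P_v(K|Y^n)\,W_g(Z^n|T^n)\le\exp(-n\epsilon)\,\bar q(Z^n)\big\}.$$
By Lemmas 5 and 6, the event $D_v(\hat\nu)>f(g,\hat Q)+7\epsilon$ is contained in $\mathcal B$, up to an event of probability $o(1)$. On the other hand, summing over pairs of positive probability,
$$\begin{aligned}\mathbb P_s[K=L,\ \mathcal B]&\le\exp(-n\epsilon)\sum_{x^n,y^n}\frac{P_v(x^n,y^n)}{P_v(\Phi(x^n)|y^n)}\int\bar q(z^n)\,\mathbf 1\{\Psi_s(y^n,z^n)=\Phi(x^n)\}\,dz^n\\&\le\exp(-n\epsilon)\sum_{y^n}P_v(y^n)\sum_k\int\bar q(z^n)\,\mathbf 1\{\Psi_s(y^n,z^n)=k\}\,dz^n\\&=\exp(-n\epsilon).\end{aligned}$$
It follows that
$$e(s)\ge\mu_n\{D_v(\nu)>f(g,Q)+7\epsilon\}-o(1).$$
The set in braces is open, so $\liminf e(s)$ is at least its $\mu$-measure. Letting $\epsilon\downarrow0$ gives $\liminf e(s)\ge p_\mu(s)$. The subsequence was chosen before $s$, so this holds for all states.

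Finally, apply Lemma 5 to the channel with a single output letter, for which $D_v=I$. We also have
$$\mathbb P[-\log P_K(K)>\log|\mathcal K|+n\epsilon]\le\exp(-n\epsilon).$$
Together these give $\mu_n\{I(\nu)>\frac1n\log|\mathcal K|+4\epsilon\}\to0$. If $R'=\liminf\frac1n\log|\mathcal K|$ is finite, the open set $\{I(\nu)>R'+5\epsilon\}$ is therefore $\mu$-null for every $\epsilon>0$. Hence $I^*(\mu)\le R'$. This proves Theorem 3(b). ∎

## VI. Applications

### A. Fading Erasure Side Information

Let $V$ be an erasure channel whose random erasure probability $\Omega$ lies in $[\omega_0,\omega_1]\subset(0,1)$. The joint law of $(G,\Omega)$ is arbitrary. Here $D_V(\nu)=\Omega\,I(\nu)$, and $I(\nu)$ takes every value in $[0,H(X)]$. Corollary 1 gives
$$C_{\eta,0}=\max\big\{R\le H(X):\ \mathbb P[f(G,Q)<\Omega R]\le\eta\text{ for some }Q\in\mathcal Q_P\big\}.$$

For example, let $N_T=1$ and $\eta<1/2$. Take two equally likely states $(g_i,\omega_i)$, $i=0,1$, with $f(g_i,P)=\omega_iH(X)$. Then $C_{\eta,0}=H(X)$, while $r_\eta=\omega_0H(X)$. Treating the channel as a noiseless link of rate $r_\eta$ would give only
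$$\max\{I(\nu):\mathbb P[D_V(\nu)>r_\eta]\le\eta\}=\frac{\omega_0}{\omega_1}H(X).$$
So the separation used in [2] for a fixed source can lose an arbitrarily large factor when the source depends on the state.

### B. Disagreement Averaged over the State

In the model of Section II-A, replace the first condition in (2) by $\mathbb P[K\ne L]\le\varepsilon+\delta$, where $0\le\varepsilon<1$. Do not require uniformity. The capacity is then $\widehat C(\varepsilon)$, where $\widehat C$ is the least concave majorant of $\eta\mapsto C_{\eta,0}$ on $[0,1]$, with $C_{1,0}=H(X)$.

To see this, let $\phi(a)$ be the probability that the action $a$ fails in $S$. Then $\mathbb E\,p_\mu(S)=\int\phi\,d\mu$. By Theorem 3 and Fatou's lemma, the capacity is
$$\max\Big\{\bar I(\mu):\int\phi\,d\mu\le\varepsilon\Big\}.$$
Corollary 1 gives $I(\nu)\le\widehat C(\phi(a))$ for every $a=(\nu,Q)$. Since $\widehat C$ is concave and nondecreasing, Jensen's inequality bounds the maximum by $\widehat C(\varepsilon)$. Finite mixtures of maximizers in (7) and of an action with $U=X$ approach this value.

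## VII. Conclusion

We determined the outage CR capacity and the uniform outage CR capacity of MIMO slow fading channels for all outage and disagreement levels below one. The results hold for finite source alphabets, without state information, and for side-information channels in a compact set with a common zero pattern. For a fixed source, the formula of [2] remains valid for uniform CR when $\alpha<1/N_T^2$, and no larger range holds for all fading distributions. We have not treated sources whose marginal at the sender depends on the state. In that case the sender's observations also carry information about the channel.

## References

[1] R. Ahlswede and I. Csiszár, "Common randomness in information theory and cryptography. II. CR capacity," *IEEE Trans. Inf. Theory*, vol. 44, no. 1, pp. 225–240, 1998.

[2] R. Ezzine, M. Wiese, C. Deppe and H. Boche, "Outage common randomness capacity characterization of multiple-antenna slow fading channels," arXiv:2105.06451, 2021.

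[3] R. Ezzine, M. Wiese, C. Deppe and H. Boche, "Message transmission and common randomness generation over MIMO slow fading channels with arbitrary channel state distribution," *IEEE Trans. Inf. Theory*, vol. 70, no. 1, pp. 256–281, 2024; arXiv:2210.11932.

[4] R. Ezzine, M. Wiese, W. Labidi, C. Deppe and H. Boche, "Common randomness: A key enabler of trustworthy 6G communication systems," arXiv:2609.18574, 2026.

[5] J. Liu, T. A. Courtade, P. Cuff and S. Verdú, "Smoothing Brascamp–Lieb inequalities and strong converses for common randomness generation," arXiv:1602.02216, 2016.

[6] H. Tyagi and S. Watanabe, "Strong converse using change of measure arguments," arXiv:1805.04625, 2018.

[7] R. Ezzine, M. Wiese, C. Deppe and H. Boche, "Uniform common randomness generation over arbitrary point-to-point channels," *IEEE Trans. Inf. Theory*, vol. 71, no. 7, pp. 5312–5329, 2025.

[8] R. Ezzine, M. Wiese, C. Deppe and H. Boche, "Common randomness generation from finite compound sources aided by one-way communication," *IEEE Trans. Inf. Theory*, vol. 71, no. 10, pp. 7715–7734, 2025.

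[9] W. Yang, G. Durisi, T. Koch and Y. Polyanskiy, "Quasi-static multiple-antenna fading channels at finite blocklength," *IEEE Trans. Inf. Theory*, vol. 60, no. 7, pp. 4232–4265, 2014.

[10] R. Ahlswede and J. Wolfowitz, "The structure of capacity functions for compound channels," in *Probability and Information Theory*, Lecture Notes in Mathematics, vol. 89, Springer, 1969, pp. 12–54.

[11] E. Tuncel, "Slepian–Wolf coding over broadcast channels," *IEEE Trans. Inf. Theory*, vol. 52, no. 4, pp. 1469–1482, 2006.

[12] I. Estella Aguerri and D. Gündüz, "Joint source-channel coding with time-varying channel and side-information," arXiv:1312.0932, 2013.

[13] D. Blackwell, L. Breiman and A. J. Thomasian, "The capacity of a class of channels," *Ann. Math. Statist.*, vol. 30, no. 4, pp. 1229–1241, 1959.

[14] W. L. Root and P. P. Varaiya, "Capacity of classes of Gaussian channels," *SIAM J. Appl. Math.*, vol. 16, no. 6, pp. 1350–1393, 1968.

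[15] L. Zhou, "Exact second-order asymptotics for the discrete Wyner–Ziv problem," arXiv:2610.11998, 2026.

[16] S. Verdú and T. S. Han, "A general formula for channel capacity," *IEEE Trans. Inf. Theory*, vol. 40, no. 4, pp. 1147–1157, 1994.

[17] L. Danzer, B. Grünbaum and V. Klee, "Helly's theorem and its relatives," in *Convexity*, Proc. Sympos. Pure Math., vol. 7, Amer. Math. Soc., 1963, pp. 101–180.

[18] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge University Press, 2011.
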